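# Diversity in Molecular Timing Channels With a Shared Random Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** When $M$ particles cross a molecular timing channel independently, the error probability of one-shot binary signaling decays exponentially in $M$. We determine what replaces this law when the particles are also carried by a common flow. The flow is three-dimensional, incompressible, Gaussian and white in time, and its average over a large ball of radius $a$ has variance of order $a^{-\gamma}$, with $0<\gamma\le3$. For a fixed decision deadline and $\gamma\neq2$, the negative logarithm of the smallest error probability has order $(\log M)^{\min\{1+\gamma/2,\,2\}}$ under simultaneous release, and order $(\log M)^{\max\{1+\gamma/2,\,2\}}$ under the best release schedule. At $\gamma=2$ we find both orders up to a factor $\log\log M$. The first-arrival detector attains all our achievability bounds, and simultaneous release is suboptimal in order for every $\gamma$. For the model of thermal fluctuations in an unbounded liquid, the two orders are $(\log M)^{3/2}$ and $(\log M)^2$. For a spatially uniform flow and a planar receiver we obtain the exact leading constants, and the first-arrival detector attains them. Under simultaneous release, the maximum-likelihood diversity gain is zero even without a deadline.

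## I. Introduction

A receiver benefits from diversity to the extent that its observations fail separately. In a molecular timing channel the message is the time at which particles are released, and the observations are their arrival times. Murin, Farsad, Chowdhury and Goldsmith [1] measured this benefit by the *system diversity gain*, the exponential rate at which the error probability falls with the number of particles $M$. They computed it for several detectors, and found numerically that for Lévy and inverse Gaussian (IG) delays the first-arrival (FA) detector comes close to the maximum-likelihood (ML) detector.

That analysis, like [2] and [3], assumes that the particles move independently. The particles, however, share a fluid. Even in a liquid at rest, thermal velocity fluctuations correlate their motions, with a covariance that decays as the inverse of their distance [4]. Such correlations leave the law of one delay unchanged, apart from the value of the diffusion coefficient. We ask how much diversity survives them, and how to obtain it.

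We use the model of [4], in which each particle has its own Brownian motion and is also advected by a Gaussian flow of Kraichnan type [5]. Put $\ell=\log M$. Table I gives $-\log P_\varepsilon$ for optimal detection with a fixed finite deadline. The parameters are defined in Section II.

**Table I.** Growth of $-\log P_\varepsilon$ as $M\to\infty$.

| Flow | Simultaneous release | Best release schedule |
|---|---|---|
| Uniform, planar receiver | $\sim\frac{D_0}{4D_c}\,\ell\log\ell$ | $\sim\frac{\Delta D_0^2}{4D_cd^2}\,\ell^2$ |
| $0<\gamma<2$ | $\Theta(\ell^{1+\gamma/2})$ | $\Theta(\ell^2)$ |
| Thermal, $\gamma=1$ | $\Theta(\ell^{3/2})$ | $\Theta(\ell^2)$ |
| $2<\gamma\le3$ | $\Theta(\ell^2)$ | $\Theta(\ell^{1+\gamma/2})$ |

The FA detector attains every entry. Thus the main design recommendation of [1] becomes an asymptotic optimality theorem, while exponential reliability is lost and simultaneous release becomes suboptimal.

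Molecular channels with a random common state have been studied for mobile devices [6] and random winds [7], through impulse-response statistics and the performance of particular receivers. Extreme particles in a space-time random environment were studied in [8], and the mean and variance of their first passage time in [9]. Krajenbrink and Le Doussal [10] computed large deviations over the environment by inverse scattering. The works [8]–[10] concern one-dimensional environments with short-range correlations. The first entry of Table I is closely related to the Brownian pursuit problem of Kesten [11], for which Li and Shao [12] showed that the survival exponent against $n$ pursuers is asymptotic to $\frac14\log n$. We know of no earlier determination of the other entries.

The main difficulty is achievability: we must rule out every way in which a rare flow could keep all $M$ particles from the receiver. We do this by steering a particle with optimal transport maps, so that its law spreads at a prescribed rate in any incompressible flow. That incompressible flows cannot prevent spreading is an idea going back to Nash; see [13], [14], and the isoperimetric argument for front propagation in [15]. Our spreading step is an instance of McCann's displacement convexity [16].

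Section II formulates the problem. Section III bounds the performance of all detectors, and Section IV shows that the FA detector meets these bounds. Section V gives the constants for the uniform flow, and Section VI concludes.

**Notation:** $\mathcal B_a$ is the ball of radius $a$ about the origin of $\mathbb R^3$, $|\mathcal B_a|$ is its volume, and $\langle y\rangle=(1+|y|^2)^{1/2}$. Logarithms are natural, $\nabla^2$ is the Laplacian, and TV is total variation distance. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, may depend on the channel, on $\Delta$ and on $T$, but not on $M$, which is taken large.

## II. Problem Formulation

### A. System Model

The transmitter is at the origin. The receiver is a closed absorbing set that contains a ball $\mathcal A$ and lies in the half-space $\{y:e\cdot y\le-d\}$, where $|e|=1$ and $d>0$. This includes a spherical receiver and the *planar receiver*, which is the whole half-space.

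There are two equally likely messages. A code assigns to each a *schedule* $(x_1,\dots,x_M)\in[0,\Delta]^M$ of release times. *Simultaneous release* is the code of [1], with schedules $(0,\dots,0)$ and $(\Delta,\dots,\Delta)$. The detector sees the unordered arrival times up to a deadline $T$, where $\Delta\le T<\infty$ unless stated otherwise. It knows the statistics of the flow but not its realization.

Let $P_\varepsilon$ denote the error probability. We write $\mathsf E_{\rm sim}$ for $-\log P_\varepsilon$ under simultaneous release and ML detection, and $\mathsf E_{\rm opt}$ for its supremum over all codes and detectors. The system diversity gain of [1] is $\mathsf D_{\rm ML}=\lim_M\mathsf E_{\rm sim}/M$.

In all our constructions the second schedule is $(\Delta,\dots,\Delta)$. The *FA detector* chooses the first message exactly when some particle arrives by time $\Delta$. Hence

$$P_{\varepsilon,\rm FA}=\tfrac12\Pr\{\text{no arrival by }\Delta\mid\text{first message}\}.\tag{1}$$

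### B. The Random Propagation Model

After its release, the position of particle $m$ obeys

$$dQ_m=u\,dt+\sqrt{2D_0}\,d\beta_m+\sum_i\sigma_i(Q_m)\,dw_i.\tag{2}$$

Here $u$ is a constant velocity and $D_0>0$. The $\beta_m$ in $\mathbb R^3$ and the $w_i$ in $\mathbb R$ are independent standard Brownian motions. All particles share $W=(w_i)$, and they are independent given $W$. We write $\Pr^W$ and $\mathbb E^W$ for conditioning on $W$. We let $Q_m$ continue after it first meets the receiver, which does not affect the arrival time.

**Definition 1.** The flow has *index* $\gamma\in(0,3]$ if the $\sigma_i$ are an orthonormal basis of the reproducing kernel space of the covariance

$$\sum_i\sigma_i(y)\sigma_i(y')^{\mathsf T}=\int e^{\mathrm ik\cdot(y-y')}S(k)\Big(I-\frac{kk^{\mathsf T}}{|k|^2}\Big)dk,\tag{3}$$

where $S$ is radial and $S(k)\asymp|k|^{\gamma-3}(1+|k|)^{-p}$ for some $p\ge12$. We denote the value of (3) at $y=y'$ by $2D_cI$. The flow is *uniform* if the $\sigma_i$ are the three coordinate vectors multiplied by $\sqrt{2D_c}$, with $D_c>0$.

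**Remark 1** (*Physical meaning*). The factor involving $p$ smooths the flow at small scales. For thermal fluctuations the covariance is a smoothed Oseen tensor [4], so $\gamma=1$. A spectrum that is flat at long wavelengths has $\gamma=3$. The particles are passive, and the receiver does not disturb the flow.

**Remark 2** (*Single delays*). Along any adapted path, the last term of (2) is a Brownian motion with diffusion coefficient $D_c$. Each particle alone is therefore a Brownian motion with drift $u$ and coefficient $D_0+D_c$. At a planar receiver its delay is exactly Lévy if $u=0$, and exactly IG if $e\cdot u<0$.

We use two standard facts about these flows.

1. Since $\nabla\cdot\sigma_i=0$ and $\sum_i\sigma_i\cdot\nabla\sigma_i=0$, equation (2) without $\beta_m$ generates a flow of volume-preserving diffeomorphisms. The inverse maps, run backward in time, form a flow of the same law with $u$ replaced by $-u$ [17, Ch. 4].

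2. For $v=\sum_ia_i\sigma_i$ put $\|v\|^2=\sum_ia_i^2$. Adding a deterministic velocity field $v(t,y)$ to (2) amounts to adding drifts $a_i(t)$ to the $w_i$. By the Cameron–Martin theorem, if
$$\mathsf C(v)=\tfrac12\int\|v(t,\cdot)\|^2dt$$
is finite, the new law is equivalent to the old one and has relative entropy $\mathsf C(v)$ with respect to it.

For a flow of index $\gamma$, a smooth divergence-free field of compact support has

$$\|v\|^2=(2\pi)^{-6}\int|\hat v(k)|^2\,S(k)^{-1}dk.\tag{4}$$

For the uniform flow, a constant field has $\|v\|^2=|v|^2/(2D_c)$.

## III. Limits on the ML Detector

The bounds with a deadline come from flows that keep the receiver silent.

**Lemma 1.** Suppose that for each of the two schedules there is a field $v$ with $\mathsf C(v)\le\mathsf C^*$ such that, when $v$ is added, no particle arrives by $T$ with probability at least $q$. Then every detector satisfies
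$$-\log P_\varepsilon\le(\mathsf C^*+\log2)/q+\log2 .$$

*Proof.* Let $p_0,p_1$ be the probabilities of silence under the two messages in the original channel. Data processing gives $q\log(1/p_j)-\log2\le\mathsf C^*$ for $j=0,1$. Whatever the detector does on silence, $P_\varepsilon\ge\frac12\min\{p_0,p_1\}$. ∎

For a scalar function $g$, define the divergence-free field

$$v_g(y)=\nabla\times\big(g(y)\,e\times y\big)=2g\,e+(y\cdot\nabla g)\,e-(e\cdot\nabla g)\,y.\tag{5}$$

Fix a smooth function $\chi$ equal to $1$ on $\mathcal B_1$ and supported in $\mathcal B_2$. The field $v_*=v_{\chi/2}$ equals $e$ on $\mathcal B_1$. By scaling in (4),

$$\|v_*(\cdot/a)\|^2\lesssim a^\gamma\qquad(a\ge d/2).\tag{6}$$

### A. Simultaneous Release

**Proposition 1.** For a flow of index $\gamma$, $\mathsf E_{\rm sim}\lesssim\min\{\ell^{1+\gamma/2},\ell^2\}$. If $\gamma=2$, then $\mathsf E_{\rm sim}\lesssim\ell^2/\log\ell$.

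*Proof.* We move the whole cloud away rigidly. Measure time from the release, and put
$$r(t)=\max\{d/2,\,A\sqrt{\ell t}\},\qquad t_0=d^2/(4A^2\ell).$$
Take a Lipschitz function $z$ with $z(0)=0$ and $z\ge r-d/2$ on $[0,T]$, and add the field
$$v(t,y)=z'(t)\,v_*\big((y-z(t)e)/r(t)\big).$$

Let $\xi(t)$ be the displacement of a particle due to the three terms of (2). It is a Brownian motion with drift. Apply the maximal inequality on $[0,t_0]$ and on the $O(\log\ell)$ dyadic intervals from $t_0$ to $T$. For a large constant $A$, this gives $|\xi|<r$ on $[0,T]$ with probability at least $1-M^{-2}$.

On that event the particle stays where $v=z'e$, so $Q=ze+\xi$ and $e\cdot Q>-d/2$. A union bound over the particles allows Lemma 1 with $q=1/2$. By (6), $\mathsf C(v)\lesssim\int_0^Tz'^2r^\gamma\,dt$. We use three choices of $z$.

- $z=r-d/2$ gives $\mathsf C(v)\lesssim\ell^{1+\gamma/2}\int_0^Tt^{\gamma/2-1}dt\lesssim\ell^{1+\gamma/2}$.
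- $z=r(T)\min\{t/t_0,1\}$ gives $\mathsf C(v)\lesssim r(T)^2/t_0\lesssim\ell^2$.
- $z=r(T)\log^+(t/t_0)/\log(T/t_0)$ is admissible because $r$ is convex in $\log t$. For $\gamma=2$ it gives $\mathsf C(v)\lesssim\ell^2/\log\ell$. ∎

### B. Arbitrary Release Schedules

**Proposition 2.** For a flow of index $\gamma$,
$$\mathsf E_{\rm opt}\lesssim\begin{cases}\ell^2,&\gamma<2,\\ \ell^2\log\ell,&\gamma=2,\\ \ell^{1+\gamma/2},&\gamma>2.\end{cases}$$

*Proof.* We use a steady wind whose speed falls as the inverse of the distance. With $\xi$ as above, choose $A_1$ so that $\sup_{t\le T}|\xi(t)|\le A_1\sqrt\ell$ with probability at least $1-M^{-2}$. For a constant $A$ to be fixed, put
$$R=(2+3AT+2A_1)\sqrt\ell,\qquad g(y)=\chi(y/R)/\langle y\rangle,$$
and add $v=A\ell\,v_g$ during $[0,T]$. By (5),

$$e\cdot v\ge A\ell/\langle y\rangle\quad\text{and}\quad|v|\le3A\ell/\langle y\rangle\qquad\text{on }\mathcal B_R.\tag{7}$$

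*Confinement.* In $\mathcal B_R\setminus\mathcal B_{\sqrt\ell}$ we have $|v|\le3A\sqrt\ell$. On the event above, a particle moves at most $(3AT+2A_1)\sqrt\ell$ during a stay in this shell. It therefore cannot leave $\mathcal B_R$ by time $T$.

*Avoidance.* Put $\zeta(y)=(e\cdot y+d)/\langle y\rangle$, so that $\zeta(0)=d$ and $\zeta\le0$ on the receiver. Let
$$\zeta_0=\min\{d,1/6\},\qquad\lambda=3\ell/\zeta_0,\qquad\Phi=e^{-\lambda\zeta}.$$
We have $\nabla\zeta=e/\langle y\rangle-\zeta y/\langle y\rangle^2$ and $|\nabla\zeta|^2+|\nabla^2\zeta|\le C\langle y\rangle^{-2}$. Where $y\in\mathcal B_R$ and $0\le\zeta\le\zeta_0$, (7) gives $v\cdot\nabla\zeta\ge A\ell/(2\langle y\rangle^2)$. There the one-particle generator $\mathcal L=(D_0+D_c)\nabla^2+(u+v)\cdot\nabla$ satisfies
$$\mathcal L\Phi\le\lambda\Phi\,\langle y\rangle^{-2}\big(C\ell+C\langle y\rangle-A\ell/2\big),$$
with $C$ independent of $A$. Fix $A$ so that this is negative for large $M$, which is possible since $R=O(\sqrt\ell)$.

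Where $y\in\mathcal B_R$ and $\zeta\ge\zeta_0$, we have $\mathcal L\Phi\lesssim\ell^2M^{-3}$. Also $\Phi(0)\le M^{-3}$. By Dynkin's formula, a particle reaches $\{\zeta=0\}$ by time $T$ and before leaving $\mathcal B_R$ with probability $O(\ell^2M^{-3})$. This holds for any release time, so Lemma 1 applies to every code with $q=1/2$.

*Cost.* The field $v_g$ is supported in $\mathcal B_{2R}$, and its derivatives of order $n$ are $O(\langle y\rangle^{-1-n})$, uniformly in $R$. Split it by a smooth dyadic partition of unity. The piece at scale $a$ has Fourier transform $O(a^2(1+a|k|)^{-N})$ for every $N$. Hence $|\hat v_g(k)|\lesssim\min\{R^2,|k|^{-2}\}$ for $|k|\le1$, and $\hat v_g$ decays rapidly for $|k|>1$. By (4),
$$\mathsf C(v)\lesssim\ell^2\Big(1+R^{\gamma-2}+\int_{1/R}^1k^{1-\gamma}dk\Big).$$
Since $R\asymp\sqrt\ell$, the result follows. ∎

**Remark 3** (*Knowledge of the flow*). Proposition 2 also holds if the detector knows $W$. Let $q_0(W),q_1(W)$ be the conditional probabilities of silence. Then $P_\varepsilon\ge\frac12\mathbb E[q_0q_1]$, and this expectation is the probability of silence when all $2M$ particles of both schedules are released. The same field $v$ bounds it.

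### C. Detection Without a Deadline

The ML detector of [1] may wait for every arrival. This does not restore exponential reliability. For $t>0$, let $\theta_t(y)$ be the expected TV distance between the laws at time $t$, given $W$, of particles started at $0$ and at $y$ at time $0$.

**Lemma 2.** For every flow of Definition 1, every $u$ and every $y$, $\theta_t(y)\to0$ as $t\to\infty$.

*Proof.* See Appendix A. ∎

**Theorem 1.** For every flow of Definition 1, simultaneous release with $T=\infty$ has $\mathsf D_{\rm ML}=0$, even if the detector knows $W$.

*Proof.* Let $\pi_0,\pi_\Delta$ be the laws, given $W$, of the arrival time in $(0,\infty]$ of a particle released at $0$ and at $\Delta$. Coupling the particles in pairs gives
$$P_\varepsilon\ge\tfrac12\,\mathbb E\big[(1-{\rm TV}(\pi_0,\pi_\Delta))^M\big].$$
It therefore suffices to show that ${\rm TV}(\pi_0,\pi_\Delta)\le10\epsilon$ has positive probability for every $\epsilon>0$.

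Consider two reference particles, released at $0$ and at $\Delta$, with mean velocity $u+be$. Make three choices in turn.

- Choose $b$ so that each particle ever reaches the half-space with probability at most $\epsilon$.
- Choose $t_*$ so that their conditional laws at time $t_*$ have expected TV distance at most $\epsilon$. This is possible by Lemma 2, because that expectation is at most $\mathbb E\,\theta_{t_*-\Delta}(Q(\Delta))$, where $Q$ is the earlier particle.
- Choose $R$ so that each particle leaves $\mathcal B_R$ before $t_*$ with probability at most $\epsilon$.

Add the field $b\,v_*(y/R)$ during $[0,t_*]$, or the field $be$ if the flow is uniform. The actual particles then follow the reference particles until time $t_*$ or an exit from $\mathcal B_R$. Under the new law, $\mathbb E\,{\rm TV}(\pi_0,\pi_\Delta)\le5\epsilon$, so the required event has probability at least $1/2$. The two laws of $W$ are equivalent, so the event has positive probability in the original channel. ∎

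## IV. Detection Based on the First Arrival

Throughout this section the flow has index $\gamma$.

### A. Arrival Probabilities in Rare Flows

We need two lemmas. The first spreads a distribution by a bounded displacement. The second shows that the flow has little coherent effect on a spread distribution.

**Lemma 3.** Let $Q$ have density at most $1/|\mathcal B_a|$, and let $\Theta$ be the Brenier map from its law to the uniform law on $\mathcal B_1$. For $h\ge0$, the vector $Q+h\Theta(Q)$ has density at most $1/|\mathcal B_{a+h}|$.

**Lemma 4.** Let $Q$ have density at most $1/|\mathcal B_a|$, with no condition if $a=0$. For every random vector $\xi$ with $|\xi|\le1$,
$$\sum_i\big(\mathbb E[\xi\cdot\sigma_i(Q)]\big)^2\le C(1+a)^{-\gamma}.$$

Both are proved in Appendix B.

**Proposition 3.** There are constants $c,R_0>0$ with the following property. Let $0<\tau\le\Delta$, let $J\ge1$ be an integer, and put $s_j=j\tau/(4J)$ for $0\le j<J$. Let $r$ be nondecreasing and absolutely continuous, with $r(0)=0$, $r(t)>0$ for $t>0$, and $r(t)=R\ge R_0$ for $t\ge\tau/4$. Put $\psi(t)=(1+r(t))^{-\gamma/2}$ for $t\ge0$ and $\psi(t)=0$ for $t<0$. Define

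$$\Lambda=\frac1{4D_0}\int_0^\tau r'(t)^2dt,\qquad V=\int_0^\tau\Big(\frac1J\sum_j\psi(t-s_j)\Big)^2dt.\tag{8}$$

Then, with probability at least $1-2e^{-cR^2/V}$ over $W$, there is an index $j$ for which
$${\Pr}^W\{\text{a particle released at }s_j\text{ arrives by }\tau\}\ge cR^{-3}e^{-20\Lambda}.$$

*Proof.* We run one cloud forward from the transmitter and another backward from the receiver. We steer each until it fills most of the same ball, which forces them to overlap.

*Step 1: Discretization.* Let $\delta$ divide $\tau/(4J)$, and let $\varphi_n$ be the flow map over $[n\delta,(n+1)\delta]$. Forward chain $j$ starts at the origin at time $s_j$ and evolves by

$$Q_{n+1}=\varphi_n(Q_n)+G_n,\tag{9}$$

where the $G_n$ are the increments of $\sqrt{2D_0}\,\beta$. This is (2) with $\beta$ replaced by a step function. Since $\sum_i|\sigma_i(y)-\sigma_i(y')|^2\le C|y-y'|^2$, Gronwall's inequality shows that the chain converges in mean square to the particle as $\delta\to0$.

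Backward chain $j'$ starts uniformly on $\mathcal A$ at time $\tau-s_{j'}$ and evolves by $Q_n=\varphi_n^{-1}(Q_{n+1}-G_n')$, with fresh increments $G'_n$ of the same law. Let $f_j$ and $g_{j'}$ be the densities of these chains at time $\tau/2$, given $W$.

Because $\varphi_n$ preserves volume, the forward transition density, viewed as a function of its starting point, is the backward transition density. Therefore

$${\Pr}^W\{\text{forward chain }j\text{ is in }\mathcal A\text{ at time }\tau-s_{j'}\}=|\mathcal A|\int f_j\,g_{j'}.\tag{10}$$

*Step 2: Steering.* Put $h_n=r(n\delta)-r((n-1)\delta)$. In the $n$th step of a chain, insert a displacement just before the Gaussian increment. For $n=1$ it is an independent uniform point of $\mathcal B_{h_1}$. For $n>1$ it is $h_n\Theta(\cdot)$, where $\Theta$ is the Brenier map of the current conditional law given $W$. This map is unique and depends measurably on that law, so it depends only on the flow increments already used.

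Volume-preserving maps and convolution do not increase the maximum of a density. By Lemma 3, the steered chain has conditional density at most $1/|\mathcal B_{r(n\delta)}|$ after $n$ steps. Each chain runs for at least $\tau/4$, so its steered density $\rho$ at time $\tau/2$ is at most $1/|\mathcal B_R|$.

Given $W$, steering shifts the mean of the $n$th Gaussian increment by at most $h_n$. Let $f$ be the unsteered density at time $\tau/2$. The chain rule, data processing and Cauchy–Schwarz give

$$\int\rho\log\frac\rho f\le\sum_n\frac{h_n^2}{4D_0\delta}\le\Lambda.\tag{11}$$

Both bounds on $\rho$ hold for almost every $W$.

*Step 3: Displacement by the flow.* Let $\hat Q_j(t)$ be steered forward chain $j$, interpolated along the flow within each step. Put
$$U_j(t)=\sum_i\int_{s_j}^t\sigma_i(\hat Q_j)\,dw_i .$$
Apply Itô's formula to $\langle U_j\rangle$, use $\nabla^2\langle y\rangle\le3$, and integrate out the variables independent of $W$. This gives
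$$\mathbb E^W\langle U_j(\tau/2)\rangle\le1+3D_c\tau+N_j,\qquad N_j=\sum_i\int_{s_j}^{\tau/2}\mathbb E^W\Big[\frac{U_j}{\langle U_j\rangle}\cdot\sigma_i(\hat Q_j)\Big]dw_i .$$

The integrands are adapted to the flow. By Step 2 and Lemma 4, their Euclidean norm over $i$ is at most $C\psi((t-s_j-\delta)_+)$ at time $t\ge s_j$. By the triangle inequality, $J^{-1}\sum_jN_j$ has quadratic variation at most $CV_\delta$, where $V_\delta$ is deterministic and $\limsup_{\delta\to0}V_\delta\le V$.

By the exponential martingale inequality, outside an event of probability $e^{-cR^2/V_\delta}$ some $j$ has $N_j\le10^{-5}R$. The inverse flow obeys the same estimate in reversed time. Outside a second event of that probability, some backward chain $j'$ therefore satisfies the same bound.

For either selected chain, steering contributes a total displacement of at most $R$. The starting point, the mean velocity and the Gaussian increments contribute $O(1)$ in conditional mean. For $R_0$ large, the final position thus satisfies $\mathbb E^W(|\hat Q|-R)_+\le10^{-4}R$. By Markov's inequality,

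$$\int_{\mathcal B_{1.01R}}\rho\ge0.99.\tag{12}$$

*Step 4: Overlap.* Put $\lambda=10(\Lambda+1)$. By (11), $\int\rho\log^+(\rho/f)\le\Lambda+1$, so the set $\{f<e^{-\lambda}\rho\}$ has $\rho$-mass at most $0.1$. Since $|\mathcal B_{1.01R}|\le1.04|\mathcal B_R|$, the part of $\mathcal B_{1.01R}$ where $\rho<0.1/|\mathcal B_R|$ has $\rho$-mass at most $0.104$.

By (12), the rest of $\mathcal B_{1.01R}$ has $\rho$-mass at least $0.77$, and hence volume at least $0.77|\mathcal B_R|$. On this set $f\ge0.1e^{-\lambda}/|\mathcal B_R|$.

The sets obtained for the two selected chains both lie in $\mathcal B_{1.01R}$. They therefore intersect in volume at least $(1.54-1.04)|\mathcal B_R|$, and
$$\int f_j\,g_{j'}\ge\frac{e^{-20(\Lambda+1)}}{200\,|\mathcal B_R|}.$$

*Step 5: The limit.* As $\delta\to0$, the finitely many probabilities in (10) converge in $L^1$ to those of the particle, whose law gives no mass to the boundary of $\mathcal A$. The bound on their maximum passes to the limit after halving the constant. A particle that is in $\mathcal A$ at a time at most $\tau$ has arrived by $\tau$. ∎

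### B. Optimality of the FA Detector

**Theorem 2.** Let the flow have index $\gamma\in(0,3]$, and let $\Delta\le T<\infty$. If $\gamma\ne2$, then
$$\mathsf E_{\rm sim}\asymp(\log M)^{\min\{1+\gamma/2,\;2\}},\qquad\mathsf E_{\rm opt}\asymp(\log M)^{\max\{1+\gamma/2,\;2\}}.$$
If $\gamma=2$, then
$$\frac{\ell^2}{(\log\ell)^2}\lesssim\mathsf E_{\rm sim}\lesssim\frac{\ell^2}{\log\ell},\qquad\ell^2\lesssim\mathsf E_{\rm opt}\lesssim\ell^2\log\ell .$$
The FA detector attains all the lower bounds. For $\mathsf E_{\rm opt}$ it does so with $\Theta(\log M)$ equally spaced batches of particles.

*Proof.* The upper bounds are Propositions 1 and 2. For the lower bounds we combine (1) with Proposition 3.

Each profile $r$ below has $R\lesssim\sqrt\ell$, and satisfies $\Lambda\le\ell/40$ once the constant $\eta\in(0,1)$ is small enough. The arrival probability in Proposition 3 is then at least $c\ell^{-3/2}M^{-1/2}$. Release at least $\lfloor M/\lceil\ell\rceil\rfloor$ particles at each time $s_j$. Conditional independence gives

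$$\Pr\{\text{none of these particles arrives by }\tau\}\le2e^{-cR^2/V}+e^{-M^{1/3}}.\tag{13}$$

Write $\bar t=\min\{t,\tau/4\}$.

*Simultaneous release.* Take $\tau=\Delta$ and $J=1$, so that $V=\int_0^\Delta(1+r)^{-\gamma}dt$. In each of the following cases $R^2\asymp\ell$, and $\int r'^2\le C\eta^2\ell$ with $C$ independent of $\eta$.

- For $\gamma<2$, choose $\frac12<\alpha<\frac1\gamma$ and $r=\eta\sqrt\ell\,\bar t^{\,\alpha}$. Then $V\le\int_0^\Delta r^{-\gamma}dt\lesssim\ell^{-\gamma/2}$, so $R^2/V\gtrsim\ell^{1+\gamma/2}$.
- For $\gamma>2$, choose $\frac1\gamma<\alpha<\frac12$ and $r=\eta[(1+\ell\bar t)^\alpha-1+\sqrt\ell\,\bar t\,]$. Since $1+r\ge\eta(1+\ell\bar t)^\alpha$, we have $V\lesssim1/\ell$, so $R^2/V\gtrsim\ell^2$.
- For $\gamma=2$, take $r=\eta[(\sqrt{1+\ell\bar t}-1)/\sqrt{\log\ell}+\sqrt\ell\,\bar t\,]$. Since $(1+r)^2\ge\eta^2(1+\ell\bar t)/\log\ell$, we have $V\lesssim(\log\ell)^2/\ell$, so $R^2/V\gtrsim\ell^2/(\log\ell)^2$.

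*Batches, $\gamma\le2$.* Divide $[0,\Delta]$ into $N=\lceil\eta\ell\rceil$ slots of length $\tau$, and release $\lfloor M/N\rfloor$ particles at the start of each. Any remaining particles are released at time $0$. In each slot take $J=1$ and $r=4R_0\bar t/\tau$. Then $\Lambda=R_0^2/(D_0\tau)\le\ell/40$ and $V\le\tau$.

By (13), a batch produces no arrival within its own slot with probability at most $e^{-c\ell}$. These events involve disjoint time intervals and different particles, so they are independent. Hence $P_{\varepsilon,\rm FA}\le e^{-c\ell N}$, and the exponent has order at least $\ell^2$.

*Batches, $\gamma>2$.* Take $\tau=\Delta$, $J=\lceil\ell\rceil$ and $r=\eta\sqrt\ell\,\bar t^{\,3/5}$, so that $\int r'^2\le C\eta^2\ell$. Since $\psi$ is nonincreasing on $[0,\infty)$ and $3\gamma/10<1$,
$$\frac1J\sum_j\psi(t-s_j)\le\frac1J+\frac4\Delta\int_0^\Delta\psi\lesssim\ell^{-\gamma/4}.$$
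Thus $V\lesssim\ell^{-\gamma/2}$ and $R^2/V\gtrsim\ell^{1+\gamma/2}$. ∎

**Corollary 1.** For every index $\gamma\in(0,3]$ and every finite deadline, $\mathsf E_{\rm opt}/\mathsf E_{\rm sim}\to\infty$. For the thermal flow, $\mathsf E_{\rm sim}\asymp(\log M)^{3/2}$ and $\mathsf E_{\rm opt}\asymp(\log M)^2$.

**Remark 4** (*Why batches help*). For independent delays with distribution function $F_Z$, (1) equals $\frac12\prod_m(1-F_Z(\Delta-x_m))$, which simultaneous release minimizes. In a shared flow, one fluctuation can remove a single cloud. Removing a train of batches requires a fluctuation that lasts as long as the train.

**Remark 5** (*Larger constellations*). The orders in Theorem 2 hold for any fixed number $L\ge2$ of messages. The silence argument is unchanged. For achievability, give each of the first $L-1$ messages its own subwindow of length $\Delta/(L-1)$, release the last at $\Delta$, and decode from the subwindow of the first arrival.

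## V. Exact Constants for the Lévy and IG Channels

With a uniform flow and a planar receiver, the channel is the one-dimensional Lévy or IG channel with a fluctuating drift. Here the FA detector is optimal in its leading constant as well.

**Theorem 3.** For the uniform flow, the planar receiver and $\Delta\le T<\infty$,
$$\mathsf E_{\rm sim}\sim\frac{D_0}{4D_c}\log M\,\log\log M,\qquad\mathsf E_{\rm opt}\sim\frac{\Delta D_0^2}{4D_c\,d^2}(\log M)^2 .$$
The FA detector attains both, and neither depends on $u$ or $T$.

*Proof.* Let $\omega(t)$ be the common random displacement along $e$, which has variance $2D_ct$. Fix a small $\epsilon>0$, which we send to zero at the end.

*Achievability for simultaneous release.* Put $t_1=\ell^{-1+\epsilon}$ and $K=\log(\Delta/t_1)$. Suppose that $\omega(t)\le(1-\epsilon)\sqrt{4D_0\ell t}$ for some $t\in[t_1,\Delta]$. Since $d+|u|\Delta=o(\sqrt{\ell t_1})$, each particle is in the receiver at that time with conditional probability at least $M^{-1+\epsilon}$. Silence then has conditional probability at most $e^{-M^\epsilon}$.

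Otherwise,
$$\int_{t_1}^\Delta\omega(t)\,t^{-3/2}dt\ge(1-\epsilon)K\sqrt{4D_0\ell}.$$
The left side is a centered Gaussian variable with variance $2D_c\iint_{[0,K]^2}e^{-|a-b|/2}da\,db\le8D_cK$. This event therefore has probability at most $\exp(-(1-\epsilon)^2D_0\ell K/(4D_c))$, and $K\sim(1-\epsilon)\log\ell$.

*Achievability with batches.* Release equal batches, up to rounding, at the starts of $\lfloor\Delta/\tau\rfloor$ slots of length $\tau=d^2/(D_0\ell)$. If $\omega$ increases by at most $(1-\epsilon)d$ over a slot, each particle of that batch arrives within the slot with conditional probability at least $M^{-1+\epsilon/2}$. A slot thus fails with probability at most
$$\exp\big(-(1-\epsilon)^2D_0\ell/(4D_c)\big)+\exp(-M^{\epsilon/3}).$$
The slots are independent, and multiplying these bounds gives the claim.

*Converse.* Put $\kappa=(1+2\epsilon)^2D_0\ell$ and $t_0=d^2/(16\kappa)$. We claim that, with probability tending to one uniformly in the schedule, the displacement of every particle along $-e$ at every age $h$, up to time $T$, is less than

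$$2\sqrt{\kappa\max\{h,t_0\}}.\tag{14}$$

For the particle's own Brownian motion, apply the maximal inequality on the grid $t_0(1+\epsilon)^n$. This motion exceeds $(1+\epsilon)\sqrt{4D_0\ell\max\{h,t_0\}}$ at some age with probability $O(M^{-1-\epsilon}\log\ell)$, which permits a union bound over the particles. The common displacement, including $u$, is almost surely $\frac13$-Hölder on $[0,T]$. Its increments are therefore $o(\sqrt{\ell\max\{h,t_0\}})$ uniformly. This proves the claim. Note that (14) equals $d/2$ for $h\le t_0$.

We now add a velocity $z'(t)e$ and apply Lemma 1 with $q\to1$. For simultaneous release, measure time from the release and take $z(t)=2\sqrt{\kappa\max\{t,t_0\}}-d/2$. By (14) the receiver is silent, and
$$\mathsf C=\frac\kappa{4D_c}\log\frac T{t_0}\sim(1+2\epsilon)^2\frac{D_0}{4D_c}\,\ell\log\ell .$$

For an arbitrary schedule take $z'(t)=\min\{\kappa/d,\sqrt{\kappa/(t-\Delta)_+}\}$. For each release time $s\le\Delta$,
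$$z(s+h)-z(s)\ge\int_0^h\min\{\kappa/d,\sqrt{\kappa/t}\}\,dt\ge(2\sqrt{\kappa h}-d)_+ .$$
By (14) the receiver is again silent, and $\mathsf C=\kappa^2\Delta/(4D_cd^2)+O(\ell\log\ell)$. ∎

## VI. Conclusion

In the Gaussian flows studied here, a shared fluctuation of any positive strength reduces the error exponent at a fixed deadline from linear to polylogarithmic in the number of particles. The best order is obtained by releasing about $\log M$ batches and detecting the first arrival, with a gap of a factor $\log\log M$ left at $\gamma=2$.

The results are asymptotic, and we have not estimated the value of $M$ at which the independent model stops being accurate. For weak fluctuations it may be very large. We have also not determined the leading constants for nonuniform flows, or the true subexponential rate in Theorem 1.

## Appendix A: Proof of Lemma 2

We follow the entropy method for random walks in random media [18]. By data processing, $\theta_t(y)$ decreases to a limit $\theta(y)$. By translation invariance, $\theta$ is even and subadditive, so its zero set is a subgroup of $\mathbb R^3$. By Steinhaus's theorem, it suffices to show that this set has positive volume.

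Let $H(t)$ be the differential entropy of $Q(t)$ given $W$, for a particle released at time $0$. By Remark 2,
$$H(t)\le\tfrac32\log\big(4\pi e(D_0+D_c)t\big).$$
For the chain (9), volume preservation and the entropy power inequality give conditional entropy at least $\frac32\log(4\pi eD_0t)$. Its position therefore has mutual information at most $\frac32\log(1+D_c/D_0)$ with $W$. By lower semicontinuity, the same holds for $Q(t)$. Thus $H(t)$ is finite, and $Q(t)$ has a density given $W$.

The flow is homogeneous and has stationary independent increments, so
$$I(Q(1);Q(n)\mid W)=H(n)-H(n-1).$$
These terms are nonnegative and their partial sums grow at most logarithmically. They therefore tend to zero along a subsequence.

Let $Q'$ be a conditionally independent copy of $Q$ given $W$. Pinsker's inequality and the triangle inequality give $\mathbb E\,\theta_{n-1}(Q(1)-Q'(1))\to0$ along that subsequence. Hence $\theta(Q(1)-Q'(1))=0$ almost surely. This difference has a density, so the zero set has positive volume. ∎

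## Appendix B: Proofs of Lemmas 3 and 4

*Lemma 3.* Let $\rho$ be the density of $Q$. The map $\Theta$ is the gradient of a convex function, so $y\mapsto y+h\Theta(y)$ does not decrease distances, and the image law has a density.

We use McCann's change of variables theorem [16, Sec. 4]: a gradient of a convex function that carries one density to another satisfies the Jacobian equation almost everywhere with respect to the first density. Thus $\nabla\Theta$ is symmetric and nonnegative, with determinant $|\mathcal B_1|\rho$. By the same theorem and Minkowski's determinant inequality, the new density at $y+h\Theta(y)$ is
$$\frac\rho{\det(I+h\nabla\Theta)}\le\frac\rho{\big(1+h(|\mathcal B_1|\rho)^{1/3}\big)^3}=\big(\rho^{-1/3}+h|\mathcal B_1|^{1/3}\big)^{-3}\le\frac1{|\mathcal B_{a+h}|}.\qquad∎$$

*Lemma 4.* Put $F(k)=\mathbb E[\xi e^{\mathrm ik\cdot Q}]$. By (3), the sum is at most $\int S|F|^2$. Since $|F|\le1$ and $S$ is integrable, this settles the case $a\le1$.

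Let $a>1$. The region $|k|\le1/a$ contributes $O(a^{-\gamma})$. Outside it $S\lesssim a^{3-\gamma}$, because $\gamma\le3$. Moreover, $F$ is the Fourier transform of a field bounded in norm by the density $\rho$ of $Q$. Plancherel's identity gives $\int|F|^2\lesssim\int\rho^2\lesssim a^{-3}$, so this region also contributes $O(a^{-\gamma})$. ∎
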